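# Tight Payment Bounds for Crowd Sensing Auctions with a Differentially Private Price

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jin, Su, Ding, Nahrstedt and Borisov (ICDCS 2016) gave a single-price reverse auction for mobile crowd sensing whose price is $\epsilon$-differentially private. For $\epsilon\le1$, the additive term in their payment bound exceeds the cost of hiring every worker at the highest price. We keep their setting, in which every price in a public set is feasible, and give a polynomial-time auction with expected payment at most**
$$(1+\eta)(1+\ln d)\,R_{\rm OPT}+O\Big(\frac{p^*s}{\epsilon}\Big(\ln\frac e\eta+\ln\ln(es)\Big)\Big)$$
**for all $\epsilon,\eta\in(0,1]$. Here $R_{\rm OPT}$ and $p^*$ are the optimal single-price payment and its price. The quantities $d$ and $s$ measure the largest contribution of one worker, in units of the quality granularity and of each task's smallest positive quality, respectively. The additive term has no further dependence on the numbers of workers, tasks or prices. With unlimited computation the factor $1+\ln d$ disappears, and for small $\eta$ the additive term is then optimal up to a constant. We also obtain exact truthfulness in expectation for single-minded workers when the market has spare workers, and bound its cost from both sides.**

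***Keywords*—differential privacy; incentive mechanism; mobile crowd sensing; lower bounds**

## I. Introduction

A mobile crowd sensing (MCS) platform buys observations from people who carry sensors. Individual observations are unreliable, so each task needs enough workers of sufficient skill. A reverse auction is a natural way to recruit them, but the price it announces depends on bids that may reveal where a worker travels or what equipment she owns.

Jin *et al.* [1] addressed this with the DP-hSRC auction, which selects winners greedily and draws a common price by the exponential mechanism [2]. Their main result, Theorem 6, bounds the total payment $R$ by
$$\mathbb E[R]\le 2\beta H_mR_{\rm OPT}+\frac{6Nc_{\max}}{\epsilon}\ln\Big(e+\frac{\epsilon|\mathcal P|\beta H_mR_{\rm OPT}}{c_{\min}}\Big).\tag{1}$$
Here $N$ is the number of workers and $\mathcal P\subseteq[c_{\min},c_{\max}]$ is the price set. The parameter $\beta$ is the largest total quality of a worker, and $H_m$ is the harmonic number of the total requirement, counted in quality units. No outcome costs more than $Nc_{\max}$, so (1) gives no information when $\epsilon\le6$.

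We show that the cost of privacy is governed by the *replacement number* $s$, which bounds, up to a factor of two, how many workers are needed to stand in for one. When all qualities are equal, $s$ is the largest bundle size. As in [1], privacy refers to the price, and all prices in $\mathcal P$ are assumed feasible unless stated otherwise. For $\epsilon\le1$, our contributions are as follows.

- We give a polynomial-time, private, approximately truthful and individually rational auction with the payment bound in the abstract (Theorems 1–4). It does not need to know $s$.
- For ratio $1+\eta$ with $\eta\le1/48$, which we attain with unlimited computation, our additive term is optimal up to a constant, including its $\ln\ln s$ part (Theorem 7). For ratio $O(\ln s)$ and constant $\eta$, it is optimal up to a factor $O((\ln\ln s)^2)$ (Theorem 8).
- Suppose the workers are single-minded and are publicly divided into $\Theta(s)$ groups, any one of which can be spared. Then exact truthfulness in expectation costs a constant factor in the ratio and replaces $s/\epsilon$ by $s/\epsilon+s^2$ (Theorem 5). At constant ratio, the term $s^2$ is necessary even without privacy (Theorem 9).
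- If only the highest price is known to be feasible, the payment bound holds under approximate differential privacy against every price that remains feasible after logarithmically many withdrawals (Theorem 6).

## II. Related Work

Several private MCS auctions appeared alongside or after [1]. Jin and Zhang [3] and Lin *et al.* [4] minimize social cost, and Han *et al.* [5] maximize revenue under a budget. Exact truthfulness has been combined with privacy for welfare maximization [6] and spectrum sales [7]. These objectives differ from ours, and we know of no earlier tight bound for the payment problem of [1].

Another line of work studies private covering problems. In private set cover [8] and constraint-private linear programming [9], [10], an individual owns a constraint, whereas here she owns a variable. Jointly private convex programming [11] also protects the allocation, but it has no common price and its error depends on the number of constraints.

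We use several known tools. The logarithmic ratio of the greedy rule and its dual-fitting proof are due to Dobson [12] and Wolsey [13], so our progress lies in the additive term. Knapsack cover inequalities come from [14], [15], and linear programs serve as low-sensitivity substitutes for a statistic in [16]. The generalized exponential mechanism [17], studied further in [18], selects among scores of unequal sensitivity and loses a logarithm of the number of candidates. We borrow its sensitivity penalties and avoid that logarithm through a sparse vector search [19]. Theorems 7 and 8 use packing arguments in the style of [20]. The correction of winning probabilities in Theorem 5 resembles a step in [21].

## III. Preliminaries

### A. System Overview

There are $N$ workers and $K$ binary labeling tasks. Worker $i$ bids a bundle $\Gamma_i$ of tasks and a price $\rho_i$. The platform chooses a price $p$ from a finite public set $\mathcal P\subseteq[c_{\min},c_{\max}]$, where $c_{\min}>0$. It selects winners from $W_p=\{i:\rho_i\le p\}$ and pays $p$ to each.

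### B. Aggregation Method

The accuracy target of [1] for weighted voting requires that the public qualities $q_{ij}\in[0,1]$ of the winners executing task $j$ sum to at least a public threshold $Q_j>0$. All these numbers are multiples of a unit $\Delta q$.

Put $D_j=Q_j/\Delta q$. Let $a_{ij}=q_{ij}/\Delta q$ if $j\in\Gamma_i$, and $a_{ij}=0$ otherwise. A set $S$ of workers is a *cover* if $\sum_{i\in S}a_{ij}\ge D_j$ for every $j$.

**Definition 1** (Replacement Number). *Let $\mu_j$ be the smallest positive value of $q_{ij}/\Delta q$ over all workers, which is public. Define*
$$d_i=\sum_j a_{ij},\qquad s_i=\sum_j\frac{a_{ij}}{\mu_j},\qquad d=\max_i d_i,\qquad s=\max_i s_i,$$
*and write $s(S)=\max_{i\in S}s_i$.*

Workers with $d_i=0$ are ignored, so $1\le s_i\le d_i$. In the notation of (1), $d=\beta/\Delta q$ and $s\le\beta/q_{\min}$, where $q_{\min}$ is the smallest positive quality.

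### C. Auction Model

A price $p$ is *feasible* if $W_p$ is a cover. In [1], $\mathcal P$ consists of feasible prices and is held fixed in the privacy proof. We make this assumption explicit by calling a bid profile *feasible* if every $p\in\mathcal P$ is feasible.

**Definition 2** (Single-Minded Worker). *Worker $i$ has a true bundle $\Gamma_i^*$ and a cost $c_i\in[c_{\min},c_{\max}]$. She may bid any subset of $\Gamma_i^*$ at any price. Her utility is $p-c_i$ if she wins and zero otherwise.*

Only our incentive statements use this standard convention. The model of [1] also allows other bundles at other costs, but some restriction is needed. A worker who could switch to a cheaper bundle and still be sure to win would gain the cost difference, however small $\epsilon$ is.

### D. Design Objective

**Definition 3** (Privacy). *The price is $(\epsilon,\delta)$-private if $\Pr_{\mathbf b}[p\in B]\le e^\epsilon\Pr_{\mathbf b'}[p\in B]+\delta$ for every $B\subseteq\mathcal P$ and all profiles $\mathbf b,\mathbf b'$ that differ in one bid. It is $\epsilon$-private if $\delta=0$.*

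This is the property established in the proof of Theorem 2 of [1]. The privacy definition there refers to the whole payment vector, which also reveals who wins, and neither their auction nor ours hides that.

Hiding it under pure privacy would rule out any useful payment bound. Take one task that any single worker can cover. A worker who is its only bidder must be paid with probability one, so by privacy she is paid on every profile. All $N$ workers are then paid where one would do.

**Definition 4** (Incentives). *An auction is $\gamma$-truthful if no misreport raises a worker's expected utility by more than $\gamma$, whatever the other bids are. It is exactly truthful if $\gamma=0$. It is individually rational if a truthful worker never has negative utility.*

Throughout, $\epsilon,\eta\in(0,1]$ and
$$\Phi(s,\eta)=\ln(e/\eta)+\ln\ln(es).$$
Running times count real arithmetic, $\exp$, $\ln$ and sampling at unit cost.

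## IV. Mathematical Formulation

The benchmark of [1] is
$$R_{\rm OPT}=\min\{p|S|:\ p\in\mathcal P,\ S\subseteq W_p\text{ a cover}\}.$$
Let $p^*$ be the lowest price attaining it.

The analysis in [1] bounds the effect of one bid on the number of winners by $N$. We instead pair a winner rule ${\rm Win}(W)\subseteq W$ with an upper estimate $F(W)$ of its size that one bid cannot move far. We use two such pairs, each with a factor $\alpha$.

**Greedy rule** ($\alpha=1+\ln d$). This is the rule of [1]. Given residual requirements $r_j\ge0$, initially $D_j$, the *gain* of an unselected worker is $\sum_j\min\{a_{ij},r_j\}$. Repeatedly select a worker of $W$ with the largest gain, breaking ties by index, until all gains are zero.

Its estimate is $F(W)=\min\{N,L(W)\}$, where
$$L(W)=\min\ \sum_{i\in W}(1+\ln d_i)x_i+2\sum_jz_j$$
over $0\le x\le1$ and $z\ge0$, subject to
$$\sum_{i\in W\setminus A}\min\{a_{ij},r\}\,x_i+\min\{\mu_j,r\}\,z_j\ge r\tag{2}$$
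for all $j$, all $A\subseteq W$ and all $0<r\le D_j-\sum_{i\in A}a_{ij}$. The variable $z_j$ buys imaginary workers of the lowest quality on task $j$. They appear only in the estimate.

**Exact rule** ($\alpha=1$). Order the sets of workers by cardinality and then lexicographically. Let ${\rm Win}(W)$ be the first cover contained in $W$, or the empty set if there is none. Its estimate is
$$F(W)=\min_{S\subseteq W}\Big(|S|+\sum_j\Big\lceil\frac{(D_j-\sum_{i\in S}a_{ij})_+}{\mu_j}\Big\rceil\Big).$$

The auction uses a deterministically computed value $U(W)\in[F(W),F(W)+1]$.

## V. Mechanism Design

Algorithm 1 raises a budget geometrically and stops at the first price whose estimated payment passes a noisy comparison with it. Each price is tried at several levels $\ell$. At level $\ell$ the estimate ignores workers with $s_i>2^\ell$, which limits its sensitivity and keeps it an upper bound.

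**Algorithm 1: Rising-Budget Auction**

1. Set $\lambda=\eta/4$ and $p_{\min}=\min\mathcal P$. Form $\mathcal P'$ by keeping the largest price of $\mathcal P$, if any, in each interval $[(1+\lambda)^t,(1+\lambda)^{t+1})$, $t\in\mathbb Z$.
2. For $p\in\mathcal P'$ and $\ell=0,\dots,\lceil\log_2(K/\Delta q)\rceil$, let $W_{p,\ell}=\{i\in W_p:s_i\le2^\ell\}$ and
$$V_{p,\ell}=p\,U(W_{p,\ell}),\qquad \nu_{p,\ell}=\frac{9p\,2^\ell}{\epsilon},\qquad \Lambda_\ell=2\ln\frac{6(\ell+1)^2}{\lambda^3}.$$
3. Draw $X$ from the Laplace density $\frac12e^{-|x|}$. Set $\tau_k=p_{\min}(1+\lambda)^k$ and $k_{\max}=\lceil\log_{1+\lambda}N\rceil$.
4. In round $k=0,\dots,k_{\max}-1$, visit the pairs with $\nu_{p,\ell}\le\tau_k$ in a fixed order. For each, draw a fresh Laplace variable $Y$ and test whether
$$V_{p,\ell}+\Lambda_\ell\,\nu_{p,\ell}\le\tau_k+(X+Y)\,\nu_{p,\ell}.\tag{3}$$
5. Let $\hat p$ be the price of the first test passed, or $p_{\min}$ if none is passed. Hire ${\rm Win}(W_{\hat p})$ at price $\hat p$.

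The algorithm is defined on every profile. On a feasible profile its winners always form a cover.

## VI. Analysis

### A. The Rising-Budget Auction

We begin with the properties of the estimate.

**Lemma 1.** *For both rules and every set $W$ of workers:*

*(a) $F(W)\le F(W\setminus\{i\})\le F(W)+2s_i$ for $i\in W$;*

*(b) $F(S)\le\alpha|S|$ for every cover $S$;*

*(c) $|{\rm Win}(W)|\le F(W)$;*

*(d) a member of ${\rm Win}(W)$ remains a member if her bundle is enlarged.*

*Proof:* Note that $a_{ij}/\mu_j$ is either zero or at least one.

*Exact rule.* Part (b) and the first inequality of (a) are immediate. Deleting $i$ from a minimizing set adds at most $\sum_j\lceil a_{ij}/\mu_j\rceil\le2s_i$, which completes (a). If $W$ is a cover, any $S\subseteq W$ can be completed task by task with workers who each contribute at least $\mu_j$. This gives (c). Enlarging the bundle of $i$ destroys no cover and creates only covers containing $i$, which gives (d).

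*Greedy rule, parts (a), (b) and (d).* It suffices to prove (a) and (b) for $L$. A solution for $W\setminus\{i\}$ extends to $W$ with $x_i=0$, because constraint $(A,r)$ follows from constraint $(A\setminus\{i\},r)$. Conversely, take a solution for $W$, delete $x_i$, and add $a_{ij}/\mu_j$ to each $z_j$. This costs at most $2s_i$, and it preserves (2) because
$$\min\{a_{ij},r\}\le(a_{ij}/\mu_j)\min\{\mu_j,r\}.$$

For a cover $S$, the point $x=1$, $z=0$ satisfies (2), which gives (b).

For (d), the runs with the smaller and the larger bundle agree until one of them selects $i$. Her gain is at least as large with the larger bundle, so that run selects her no later.

*Greedy rule, part (c).* Suppose the rule takes $T\ge1$ steps, with gains $G_1\ge\dots\ge G_T>0$. Let $\bar r_j^t$ be the residual of task $j$ after $t$ steps minus its final residual. Let $f_i^t$ be the gain of worker $i$ after $t$ steps, taken as zero once she is selected.

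Fix a feasible $(x,z)$. Whenever $\bar r_j^t>0$, apply (2) with $r=\bar r_j^t$ and with $A$ the first $t$ winners. Summing over $j$ gives
$$\sum_j\bar r_j^t\le\sum_{i\in W}f_i^tx_i+\sum_j\min\{\mu_j,\bar r_j^t\}\,z_j.\tag{4}$$
For a sequence $f^0,\dots,f^T$ with $f^T=0$, and with the convention $1/G_0=0$, put
$$\langle f\rangle=\sum_{t=0}^{T-1}\Big(\frac1{G_{t+1}}-\frac1{G_t}\Big)f^t=\sum_{t=1}^T\frac{f^{t-1}-f^t}{G_t}.$$
The weights in the first sum are nonnegative, so $\langle\cdot\rangle$ preserves (4). We evaluate each term by the second sum.

- The left side of (4) falls by exactly $G_t$ in step $t$, so it yields $T$.
- The integers $f_i^t$ decrease from at most $d_i$ to zero, and $f_i^{t-1}\le G_t$. Hence $\langle f_i\rangle\le H_{d_i}\le1+\ln d_i$.
- A step that lowers $\bar r_j$ lowers it by at least $\mu_j$ or to zero. Thus $\min\{\mu_j,\bar r_j^t\}$ falls at most twice, each time by at most the gain of that step. It yields at most $2$.

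Therefore $T\le L(W)$. Since also $T\le N$, part (c) follows. ∎

**Theorem 1.** *The price of Algorithm 1 is $\epsilon$-private.*

*Proof:* Let worker $i$ change her bid. By Lemma 1(a), both values of $F(W_{p,\ell})$ lie at most $2\cdot2^\ell$ below $F(W_{p,\ell}\setminus\{i\})$ and not above it. So $U(W_{p,\ell})$ changes by at most $3\cdot2^\ell$, and $V_{p,\ell}/\nu_{p,\ell}$ changes by at most $\epsilon/3$.

The list of tests is public. Consider noise values for which a given test is the first one passed. Decrease $X$ by $\epsilon/3$ and increase that test's $Y$ by $2\epsilon/3$. The same test is then the first one passed on the changed profile. This translation changes the noise density by a factor of at most $e^\epsilon$. For the event that no test is passed, translate $X$ alone. The price is a function of which of these events occurs. ∎

**Theorem 2.** *Algorithm 1 is individually rational and $\epsilon(c_{\max}-c_{\min})$-truthful.*

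*Proof:* Let $u(p)$ and $u'(p)$ be a worker's utilities at price $p$ under the true bid and under a misreport. If $p<c_i$, then $u(p)=0\ge u'(p)$. If $p\ge c_i$, then $u(p)\ge0$, and by Lemma 1(d) the true bid wins whenever the misreport does. Hence $u(p)\ge\max\{0,u'(p)\}$ for every $p$.

Theorem 1 now gives $\mathbb E[u]\ge e^{-\epsilon}\mathbb E[u']$, with each expectation taken under its own price distribution. The claim follows from $u'\le c_{\max}-c_{\min}$. ∎

**Theorem 3.** *With the greedy rule, Algorithm 1 runs in time polynomial in the input length and $1/\eta$.*

*Proof:* Only the computation of $U$ needs an argument. For fixed $j$ and $A$, the constraint (2) with the largest $r$ implies the others, since $\min\{a,r\}/r$ is nonincreasing in $r$. We may also impose $z_j\le\lceil D_j/\mu_j\rceil$. Thus $L(W)$ is the knapsack cover relaxation of a covering integer program.

For such relaxations, the upper bounds on the variables do not affect the optimum [15]. Theorem 1.3 of [15] deterministically finds, in time polynomial in the input length and $1/\xi$, a point of cost at most the optimum that meets every covering constraint within a factor $1-\xi$. Its cost divided by $1-\xi$ lies in $[L,L/(1-\xi)]$. Take $\xi=1/(N+1)$, and let $U$ be the smaller of this value and $N$. ∎

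The next lemma shows that the search pays only for the noise of the pair with which it is compared.

**Lemma 2.** *Let $R(\cdot)$ satisfy $R(p_{\min})\le Np_{\min}$ and $R(p)\le V_{p,\ell}$ for all pairs $(p,\ell)$, where $V_{p,\ell}\ge0$. Then*
$$\mathbb E[R(\hat p)]\le(1+\lambda)^2\min_{p,\ell}\big(V_{p,\ell}+(\Lambda_\ell+4)\nu_{p,\ell}\big).$$

*Proof:* Let $\tau$ be the budget of the round in which a test is first passed, or $\tau_{k_{\max}}\ge Np_{\min}$ if there is none. We use $\mathbb E[e^{\pm X/2}]=\mathbb E[e^{\pm Y/2}]=4/3$.

*The budget.* Fix a pair, and write $\nu=\nu_{p,\ell}$ and $M=V_{p,\ell}+\Lambda_\ell\nu$. Then $M\ge\nu\ge\tau_0$. For $x\ge M$, choose $k$ with $x\le\tau_k<(1+\lambda)x$. If $\tau>(1+\lambda)x$, the pair was tested in round $k$ and failed, so $X+Y<-(x-M)/\nu$. By Markov's inequality this has probability at most $\frac{16}9e^{-(x-M)/(2\nu)}$. Integrating over $x$ gives
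$$\mathbb E[\tau]\le(1+\lambda)(M+4\nu).\tag{5}$$

*The excess over the budget.* Draw all the variables $Y_{p,\ell,k}$ in advance, and let $B_k$ be the event that round $k$ begins. From (3) and the inequality $y\le e^{y/2}$,
$$R(\hat p)\le\tau+\sum_k\mathbf 1_{B_k}\sum_{(p,\ell):\,\nu_{p,\ell}\le\tau_k}\nu_{p,\ell}\,e^{(X+Y_{p,\ell,k}-\Lambda_\ell)/2}.$$
The variable $Y_{p,\ell,k}$ is independent of $(X,B_k)$. Also $\Pr[B_k\mid X]$ is nonincreasing in $X$, so Chebyshev's association inequality gives $\mathbb E[\mathbf 1_{B_k}e^{X/2}]\le\frac43\Pr[B_k]$.

Since $\lambda\le1/4$ and $\mathcal P'$ has at most one price in each interval, geometric summation gives, for each $\ell$,
$$\sum_{p:\,\nu_{p,\ell}\le\tau_k}\nu_{p,\ell}\le\Big(1+\frac{1+\lambda}{\lambda}\Big)\tau_k\le\frac{3\tau_k}{2\lambda}.$$
Likewise $\sum_k\mathbf 1_{B_k}\tau_k\le5\tau/(4\lambda)$. Finally, $\sum_\ell e^{-\Lambda_\ell/2}\le\pi^2\lambda^3/36$. The expected excess is therefore at most
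$$\frac{16}9\cdot\frac3{2\lambda}\cdot\frac5{4\lambda}\cdot\frac{\pi^2\lambda^3}{36}\,\mathbb E[\tau]\le\lambda\,\mathbb E[\tau].$$
Together with (5), this proves the lemma. ∎

We can now prove the main result.

**Theorem 4.** *There is an absolute constant $C$ such that, for every $p\in\mathcal P$ and every cover $S\subseteq W_p$, the payment of Algorithm 1 satisfies*
$$\mathbb E[R]\le(1+\eta)\,\alpha\,p|S|+C\,\frac{p\,s(S)}{\epsilon}\,\Phi(s(S),\eta).\tag{6}$$
*In particular, on every feasible profile the winners form a cover and*
$$\mathbb E[R]\le(1+\eta)\,\alpha\,R_{\rm OPT}+C\,\frac{p^*s}{\epsilon}\,\Phi(s,\eta),$$
*where $\alpha=1+\ln d$ for the greedy rule and $\alpha=1$ for the exact rule.*

*Proof:* By Lemma 1(a) and (c), the function $R(x)=x|{\rm Win}(W_x)|$ satisfies the hypothesis of Lemma 2.

Choose $p'\in\mathcal P'$ with $p\le p'\le(1+\lambda)p$, and let $\ell=\lceil\log_2s(S)\rceil$. Then $S\subseteq W_{p',\ell}$, so Lemma 1(a) and (b) give $V_{p',\ell}\le p'(\alpha|S|+1)$. Moreover, $\nu_{p',\ell}\le18p's(S)/\epsilon$ and $\Lambda_\ell=O(\Phi(s(S),\eta))$. Apply Lemma 2 to this pair and use $(1+\lambda)^3\le1+\eta$. ∎

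The factor $\alpha$ does not multiply the additive term. The reason is that imaginary workers cost $2$ in $L$, rather than a logarithm.

### B. Exact Truthfulness

Fix a public partition of the workers into $g\ge2$ groups $C_1,\dots,C_g$. A profile *has spare workers* if $W_{p_{\min}}\setminus C_t$ is a cover for every $t$. Modify the auction as follows.

1. Choose the price $p$ by Algorithm 1 with privacy parameter $\epsilon'=\min\{\epsilon,1/(2g)\}$ and with
$$V_{p,\ell}=\frac pg\sum_tU(W_{p,\ell}\setminus C_t).$$
Let $\pi$ be the price distribution, and let $\pi_{-i}$ be the distribution obtained when worker $i$ bids the empty bundle.
2. Draw $t$ uniformly and hire ${\rm Win}(W_p\setminus C_t)$. Let $w_i(p)$ be the probability, given $p$, that this step hires $i$.
3. Hire each remaining worker $i$ with probability $(\bar w_i(p)-w_i(p))/(1-w_i(p))$, where
$$\bar w_i(p)=w_i(p)\,e^{\epsilon'}\,\frac{\pi_{-i}(p)}{\pi(p)}.$$
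Pay every winner $p$.

**Theorem 5.** *The modified auction is exactly truthful and individually rational, and its price is $\epsilon$-private. With the greedy rule it runs in polynomial time. On every profile with spare workers, the winners form a cover and*
$$\mathbb E[R]\le e^{1/g}(1+\eta)\Big(\alpha+\frac{2s}g\Big)R_{\rm OPT}+O\Big(p^*s\Big(\frac1\epsilon+g\Big)\Phi(s,\eta)\Big).$$

*Proof:* Averaging does not increase sensitivity, so the proof of Theorem 1 shows that the price is $\epsilon'$-private. A worker is not hired in step 2 when her group is drawn. Therefore
$$w_i\le\bar w_i\le e^{2\epsilon'}w_i\le e^{1/g}(1-1/g)\le1,$$
and step 3 is well defined. Workers outside $W_p$ have $w_i=0$ and are never hired, which gives individual rationality. With spare workers, step 2 already produces a cover.

The expected utility of worker $i$ is
$$\sum_p\pi(p)\,\bar w_i(p)\,(p-c_i)=e^{\epsilon'}\sum_p\pi_{-i}(p)\,w_i(p)\,(p-c_i).$$
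Her bid does not affect $\pi_{-i}$. As in Theorem 2, the true bid maximizes $w_i(p)(p-c_i)$ for every $p$. This proves exact truthfulness.

Let $S$ attain $R_{\rm OPT}$. By Lemma 1, $F(S\setminus C_t)\le\alpha|S|+2s|S\cap C_t|$, and the average of this over $t$ is $(\alpha+2s/g)|S|$. The proof of Theorem 4, applied to $R(p)=p\sum_iw_i(p)$, now bounds the payment of step 2. Step 3 multiplies its expectation by at most $e^{1/g}$.

It remains to compute $\pi$ and $\pi_{-i}$. Given $X=x$, the probability that a given test is the first one passed is a product of polynomially many Laplace tail probabilities. Between consecutive breakpoints, its product with the density of $X$ is a polynomial in $e^{x}$ and $e^{-x}$ of polynomial degree. This can be integrated in closed form. ∎

If the partition has $g=\Theta(s)$ groups, then $\eta=1$ gives ratio $O(\alpha)$ and additive term $O\big(p^*(s/\epsilon+s^2)\,\Phi(s,1)\big)$.

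### C. Unknown Feasible Prices

Let $\kappa_p$ be the least number of workers whose removal from $W_p$ leaves a set that is not a cover. It can be computed by sorting the contributions to each task.

**Theorem 6.** *Let $\delta\in(0,1)$ and $k=\frac{12}\epsilon\ln\frac{4(|\mathcal P|+1)}\delta$. On the profiles whose highest price is feasible, there is an individually rational auction with a $(2\epsilon,\delta)$-private price that always hires a cover. It satisfies (6) for every $p$ with $\kappa_p\ge k$. With the greedy rule it runs in polynomial time.*

*Proof:* Draw independent Laplace variables $X$ and $Y_p$. Let $p_0$ be the lowest price with $\kappa_p+\frac3\epsilon(X+Y_p)\ge k/2$, or the highest price if there is none. One bid changes $\kappa_p$ by at most one, so $p_0$ is $\epsilon$-private by the argument of Theorem 1.

Call $p_0$ *good* if it is feasible and no larger than any price with $\kappa_p\ge k$. With probability at least $1-\delta/4$, all the noise variables have absolute value below $\epsilon k/12$, and then $p_0$ is good. If $p_0$ is not good, replace it by the lowest feasible price, which is good. Since $1+e^\epsilon\le4$, the result is $(\epsilon,\delta)$-private.

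Now run Algorithm 1 on $\{p\in\mathcal P:p\ge p_0\}$. The claims follow from basic composition [19] and Theorems 1–4. ∎

## VII. Performance Limits

We evaluate these guarantees against lower bounds. Call a single-price auction *admissible* if it hires a cover from $W_p$ on every feasible profile. Its running time is unrestricted.

All instances below have $q_{ij}=Q_j=\Delta q=1$, so $s=d$ is the largest bundle size. Every task has one or more *singles*, workers who bid that task alone at the lowest price. Their number does not matter, so the bounds also apply to profiles with spare workers.

### A. Ratio Close to One

**Theorem 7.** *Let $\eta\le1/48$ and let $\bar s\ge2$ be an integer. There is a market in which every admissible auction with an $\epsilon$-private price has a feasible profile with $\sqrt{\bar s}\le s\le\bar s$ and*
$$\mathbb E[R]\ge(1+\eta)R_{\rm OPT}+\Omega\Big(\frac{p^*s}\epsilon\,\Phi(s,\eta)\Big).$$

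*Proof:* Set
$$J=\max\Big\{\Big\lfloor\frac1{8\eta}\Big\rfloor,\Big\lfloor\frac{\log_2\bar s-1}2\Big\rfloor\Big\}\ge6,\qquad k=\Big\lfloor\frac{\ln(J/2)}\epsilon\Big\rfloor\ge1.$$
Then $k=\Omega(\Phi(\bar s,\eta)/\epsilon)$. It suffices to find a profile with $\mathbb E[R]\ge(1+\eta)R_{\rm OPT}+ksp^*/8$.

We choose below an integer $\sigma\ge2$ and multiples $\sigma_1,\dots,\sigma_J$ of it. The tasks form $J$ blocks, and block $j$ has $k\sigma_j$ tasks. The prices $p_1<\dots<p_J$ are
$$p_i=\frac1{n_i},\qquad n_i=\sum_{j<i}\frac{k\sigma_j}{\sigma}+\sum_{j\ge i}k\sigma_j.$$
For $j<J$, block $j$ is partitioned into bundles of size $\sigma$, each bid by one worker at price $p_{j+1}$. There are $k$ further workers. In profile $\mathbf b^j$ they partition block $j$ into bundles of size $\sigma_j$ and bid $p_j$.

In $\mathbf b^j$ we have $s=\sigma_j$, and the cheapest cover at price $p_i$ costs
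$$\begin{cases}1,&i<j,\\ 1-k(\sigma_j-1)/n_j,&i=j,\\ 1-k(\sigma_j/\sigma-1)/n_i,&i>j.\end{cases}$$
In particular, $R_{\rm OPT}\le1$.

Any two of these profiles differ in $k$ bids. If every $\mathbf b^j$ selected $p_j$ with probability above $1/2$, the price probabilities under $\mathbf b^1$ would sum to more than $Je^{-\epsilon k}/2\ge1$. So fix $j$ such that $\mathbf b^j$ selects $p_j$ with probability at most $1/2$.

*Case $J=\lfloor1/(8\eta)\rfloor$.* Take $\sigma=\sigma_1=\dots=\sigma_J=\bar s$. Then $p^*=p_j$, and every other price costs at least $ksp_j/2$ more. Hence $\mathbb E[R]-R_{\rm OPT}\ge ksp_j/4$. Since $n_j\le Jks$, we also have $\eta R_{\rm OPT}\le1/(8J)\le ksp_j/8$.

*Otherwise.* Take $\sigma=2^{J+2}$ and $\sigma_i=2^{J-i}\sigma$. These values lie in $[\sqrt{\bar s},\bar s]$, and $k\sigma_i\le n_i\le2k\sigma_i$. The cheapest cover costs at most $0.51$ at price $p_j$. At any other price it costs at least $1-2^{J-1}/\sigma=7/8$. Hence $p^*=p_j$ and
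$$\mathbb E[R]-(1+\eta)R_{\rm OPT}\ge\frac16-\frac1{48}\ge\frac18\ge\frac{ksp_j}8.\qquad∎$$

### B. Larger Ratios

In the rest of this section, $\alpha\ge1$ denotes an arbitrary ratio.

**Theorem 8.** *There is a constant $C'$ such that the following holds for every integer $s\ge C'\alpha\ln(2\alpha)$. In some market, every admissible auction with an $\epsilon$-private price has a feasible profile with replacement number $s$ and*
$$\mathbb E[R]\ge\alpha R_{\rm OPT}+\Omega\Big(\frac{p^*s}{\epsilon\ln(2\alpha)}\Big).$$

*Proof:* Let $J$ be the least positive integer with $2^J\ge48\alpha J$. Then $J=O(\ln(2\alpha))$, and $2^J\le s$ for a suitable $C'$. Put $k=\lfloor1/\epsilon\rfloor$ and $n=\lceil ks/2^J\rceil$, so that $k\le n\le2ks/2^J$.

The prices are $2^0,\dots,2^J$. There are $k$ workers with disjoint bundles of size $s$, and $n-k$ further tasks served only by singles. In profile $\mathbf b^j$, for $0\le j\le J$, these $k$ workers bid $2^j$. The cheapest cover at price $2^i$ costs at least $2^iks$ if $i<j$, and exactly $2^in$ otherwise. Thus $p^*\le2^j$ and
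$$\alpha R_{\rm OPT}\le\alpha2^jn\le\frac{2^jks}{24J}.$$
It suffices to find $j$ with $\mathbb E[R]>2^jks/(12J)$ on $\mathbf b^j$.

Suppose $j=0$ fails. Then the expected price on $\mathbf b^0$ is at most $2^J/(12J)$, so the price is below $2^J$ with probability at least $1/2$. Some price $2^{j-1}$ with $1\le j\le J$ therefore has probability at least $1/(2J)$ on $\mathbf b^0$. By privacy it has probability at least $1/(2eJ)$ on $\mathbf b^j$. On that profile, $\mathbb E[R]\ge2^jks/(4eJ)>2^jks/(12J)$. ∎

With one single per task, this market has $N=O(s/\epsilon)$ workers. At constant ratio, an additive term of order $p^*N$ is thus unavoidable unless a parameter such as $s$ is introduced.

### C. The Cost of Exact Truthfulness

**Theorem 9.** *Let $u\ge200\alpha^2$ be an integer. There is a market in which every exactly truthful admissible auction, private or not, has a feasible profile with $u\le s\le2u$ and*
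$$\mathbb E[R]\ge\alpha R_{\rm OPT}+\Omega(p^*s^2/\alpha^3).$$

*Proof:* Let $h=8\alpha$ and $\mathcal P=\{1,h\}$. Put $T=\lfloor u/(13\alpha)\rfloor$ and $n=\lfloor Tu/(96\alpha^2)\rfloor$. Then $n\ge2T$ and $n=\Omega(u^2/\alpha^3)$.

There are $n$ main blocks and $T$ extra blocks, each of $u$ tasks. Each main block is the bundle of one *main worker* of cost $1$. Each extra block is the bundle of one worker of cost $h$. Draw distinct main workers $i_1,\dots,i_T$ uniformly at random. In profile $\mathbf b^t$, the bundle of $i_v$ also contains extra block $v$ for every $v\le t$. Let $\varphi_t$ be the probability of price $h$ on $\mathbf b^t$, averaged over the draw.

Suppose that $\mathbb E[R]\le\alpha R_{\rm OPT}+p^*n$ on all these profiles. Since $R_{\rm OPT}\le h(n+T)\le2hn$, each of them has
$$\mathbb E[R]\le3\alpha hn.\tag{7}$$

On $\mathbf b^0$, price $1$ costs at least $Tu\ge12\alpha hn$, so $\varphi_0\ge3/4$. On $\mathbf b^T$ we have $R_{\rm OPT}=n$ and $p^*=1$, so $\mathbb E[R]\le2\alpha n$. Price $h$ costs at least $hn$, so $\varphi_T\le1/4$. Hence $\varphi_t-\varphi_{t+1}\ge1/(2T)$ for some $t<T$.

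When the true profile is $\mathbf b^{t+1}$, worker $i_{t+1}$ can produce $\mathbf b^t$ by withholding her extra block. Her expected utility is $h-1$ times her probability of winning at price $h$. Let $\psi$ be the probability on $\mathbf b^t$, averaged over the draw, that the price is $h$ and she loses. Truthfulness gives $\varphi_{t+1}\ge\varphi_t-\psi$, so $\psi\ge1/(2T)$.

Given $\mathbf b^t$, she is uniform among $n-t\ge n/2$ main workers. Each of these who loses forces the platform to hire $u$ singles for her main block. The average payment on $\mathbf b^t$ is therefore at least
$$hu\cdot\frac n2\cdot\frac1{2T}\ge\frac{13}4\alpha hn,$$
which contradicts (7). ∎

## VIII. Conclusion

For the payment problem of [1], a private price at ratio $1+\eta$ has a worst-case additive cost of $\Theta(p^*s\,\Phi(s,\eta)/\epsilon)$ when $\epsilon\le1$ and $\eta\le1/48$. The same additive term is achievable in polynomial time at the greedy ratio. With spare workers and constant ratio, exact truthfulness raises the cost to $p^*(s/\epsilon+s^2)$, up to a doubly logarithmic factor. These guarantees are informative when $s/\epsilon$ is small compared with $N$, and very small positive qualities can make $s$ large. The exact additive term at logarithmic ratios remains open.
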